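# Which Learning Problems Obey $k\sigma^2T=qK$? An Inverse Analysis of Utility-Privacy Pareto Solutions in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*** — In differentially private federated learning (DPFL) with $K$ clients, the noise level ($\sigma$), communication rounds ($T$) and sample ratio ($q$) must be chosen together. Gu et al. derived the relation $k\sigma^2T=qK$ from a convergence upper bound and observed it in experiments. We ask for which learning problems it describes the Pareto solutions of the true loss. We first consider convex losses that are frequency-weighted sums of identically distributed blocks. We locate their Pareto solutions non-asymptotically, and prove that the relation holds up to constants at large privacy budgets if and only if the frequencies are Zipf-like. For least squares with an isotropic target of variance $\tau^2$, it holds with a limiting constant if and only if the Hessian spectrum is regularly varying with index $-\beta<-1$. In that case $k\tau^2=\beta(\beta+1)/(\beta-1)\ge3+2\sqrt2$. A further result covers losses that do not split into blocks, including logistic regression.

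## I. Introduction

Under a fixed privacy budget, more rounds of DPFL require more noise in each round. Gu et al. [1] treated this conflict as a bi-objective problem. They replaced the utility loss by the surrogate $1/T+k\sigma^2/(qK)$ and obtained the Pareto solutions
$$k\sigma^2T=qK.$$
They proposed to fit $k$ on public data and then read the noise level off this relation.

The surrogate comes from an upper bound on an averaged gradient norm, whereas the experiments in [1] measure the test loss of the final model. The two need not have the same minimizers, yet the relation fits three different models. This suggests an inverse question: *if the Pareto solutions of the true loss obey the relation, what must the learning problem look like, and what does $k$ measure?*

Our contributions are as follows.

- For convex block losses with arbitrary frequencies, we bound $\sigma^2T/(qK)$ at Pareto solutions from both sides by an explicit function of the frequencies. The bounds hold in every dimension and allow an efficiency constraint (Thm. 1).
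- In this class, the relation holds up to constants exactly when the frequencies are Zipf-like (Thm. 2). Under regular variation we give a formula for $k$, independent of the learning rate and local epochs (Thm. 3).
- For least squares we find all Pareto solutions exactly. A limiting constant $k$ forces a regularly varying spectrum and determines its index up to two choices (Thm. 4).
- For coupled convex losses with power-law curvature and target, the relation holds exactly when the target is evenly spread over the curvature directions (Thm. 5).

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $\eta,\ E$ | learning rate, local steps per round |
| $\gamma=\eta E$ | step length per round |
| $v=\sigma^2/(qK)$ | aggregated noise variance per round |
| $s=vT$ | total injected variance; the relation reads $s=1/k$ |
| $\rho=T/v$ | squared privacy leakage, up to a constant factor |
| $L(T,v)$ | expected excess loss of the final model |
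| $p_i$ | frequency (or curvature) of block $i$ |
| $x_i=\gamma p_iT$ | training time received by block $i$ |

## II. Related Work

### A. Parameter Selection in Private Training

Like [1], Wei et al. [2] and Hou et al. [3] select the number of rounds by minimizing convergence bounds. For strongly convex losses, the choice in [3] is logarithmic in the privacy budget. Panda et al. [4] found empirically that the best $\eta T$ is close to linear in the budget. Compagnoni et al. [5] derived a learning rate linear in the budget, again by minimizing a bound. As Sec. III-C explains, such linear scaling is the relation of [1] in other coordinates. Upper bounds alone cannot decide when it holds for a given problem.

### B. Scaling Laws

The closest analysis of a true loss is that of Bombari et al. [6]. They assume a power-law spectrum and obtain tight risk exponents for one-pass private linear regression in the proportional regime. Li et al. [7] prove dimension-free upper bounds under decay conditions on the gradients. These works deduce rates from an assumed decay. Thms. 2 and 4 also deduce the decay from the optimal parameters, and we know of no earlier converse of this kind.

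Our block model follows the long-tail models of Hutter [8] and Michaud et al. [9]. Exact least-squares risk formulas under an isotropic prior are standard; see, e.g., [10].

### C. Regular Variation

An eventually positive function $f$ is *regularly varying* with index $a$, written $f\in\mathrm{RV}(a)$, if $f(ut)/f(t)\to u^a$ as $t\to\infty$ for every $u>0$. Sequences are treated as step functions. We use four facts from [11, Secs. 1.5 and 1.7].

- **(R1)** For $b>0$, a positive sequence $p_i\downarrow0$ is in $\mathrm{RV}(-1/b)$ if and only if $\#\{i:p_i\ge1/t\}$ is in $\mathrm{RV}(b)$.
- **(R2)** If $f\in\mathrm{RV}(a)$ and $\varepsilon>0$, then $(1-\varepsilon)u^{a-\varepsilon}\le f(ut)/f(t)\le(1+\varepsilon)u^{a+\varepsilon}$ for all $u\ge1$ and all large $t$.
- **(R3)** If $p\in\mathrm{RV}(-\beta)$ with $\beta>1$, then $\sum_{j>i}p_j\sim ip_i/(\beta-1)$.
- **(R4)** Let $f\ge0$ be nonincreasing and $0<b<1$. If $\int_0^\infty e^{-tu}f(u)\,du$ is in $\mathrm{RV}(b-1)$, then $f(1/t)$ is in $\mathrm{RV}(b)$.

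Our use of (R4) follows the theory of occupancy problems [12]. The Riccati substitution in the proof of Thm. 4 is a discrete form of a classical device for differential equations [13].

## III. The Inverse Problem in DPFL

### A. Setting

We study DP-FedSGD as in [1]. In each round, $qK$ clients take $E$ gradient steps and add $\mathcal N(0,\sigma^2I)$ noise to their updates. The server averages the updates.

We make two idealizations. First, the clients share one objective $F$, with $\min F=0$, and compute exact gradients. This models an identically distributed split with large batches. Second, clipping never changes an update, as in the bound used by [1].

Let $\Psi$ denote $E$ gradient steps on $F$. The global model then follows
$$w^t=\Psi(w^{t-1})+\sqrt v\,Z_t,\qquad w^0=0,\tag{1}$$
with independent standard Gaussian $Z_t$. When $q=E=1$, Eq. (1) also holds for heterogeneous clients with average loss $F$.

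### B. Privacy Leakage, Utility Loss, and Training Efficiency

**Privacy leakage.** We adopt the leakage of [1], a constant multiple of $\sqrt{qT/K}/\sigma=\sqrt\rho/K$. Since $K$ is fixed, minimizing it means minimizing $\rho$.

**Utility loss.** We use the true loss $L(T,v)=\mathbb EF(w^T)$.

**Training efficiency.** A pair $(T,v)$ is feasible if $v>0$ and $T$ is an integer with $1\le T\le T_{\max}$, where $T_{\max}\le\infty$.

### C. Problem Formulation

A feasible pair is a *Pareto solution* if no feasible pair improves one of $L,\rho$ without worsening the other. In particular, it minimizes $L$ among feasible pairs with the same $\rho$.

**Definition 1.** Let $T_{\max}=\infty$, and take limits along Pareto solutions with $\rho\to\infty$. A problem obeys the *weak law* if $0<\liminf s\le\limsup s<\infty$. It obeys the *sharp law* with constant $k\in(0,\infty)$ if $s\to1/k$.

Since $T=\sqrt{s\rho}$, these laws say that the optimal $T$ is linear in the leakage. The next lemma shows that the definition is not vacuous.

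**Lemma 1.** *Let $T_{\max}=\infty$. Suppose that $\inf L=0$, and that $L(T,v)\to0$ forces $T\to\infty$ and $v\to0$. For every large $\bar\rho$, the minimum of $L$ over $\{\rho\le\bar\rho\}$ is attained at a Pareto solution, whose $\rho$ tends to infinity with $\bar\rho$. Along Pareto solutions with $\rho\to\infty$, we have $L\to0$ and $T\to\infty$.*

*Proof.* By Fatou's lemma, $L$ is lower semicontinuous in $v$. Choose $L_0>0$ such that $L\le L_0$ implies $v\le1$. On $\{L\le L_0,\ \rho\le\bar\rho\}$ we have $T\le\bar\rho$ and $1/\bar\rho\le v\le1$. This set is therefore compact, and it is nonempty for large $\bar\rho$. Among its minimizers of $L$, one with least $\rho$ is a Pareto solution.

The minimum tends to $0$ as $\bar\rho\to\infty$, so $T/v\to\infty$ at this solution. The last claim follows because every Pareto solution attains the minimum for its own budget. ∎

Our main class of problems is the following. Throughout, $|\cdot|$ is the Euclidean norm.

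**Definition 2 (block model).** Let $F(w)=\sum_{i=1}^dp_ig_i(w_i)$, where $d\le\infty$ and $w_i\in\mathbb R^m$. The frequencies $p_1\ge p_2\ge\dots>0$ are summable, and $\gamma p_1\le1/2$. The $g_i$ are random functions, independent of the noise, each distributed as $g$. For constants $R,\alpha,C_0>0$, almost surely:

- $g$ attains its minimum value $0$ at a point $\theta$ with $|\theta|\le R$;
- $0\preceq\nabla^2g\preceq I$, and $\nabla^2g$ is $C_0$-Lipschitz;
- $\nabla^2g\succeq\alpha I$ within distance $R+1$ of $\theta$.

We also assume $\tau^2:=\mathbb E|\theta|^2>0$.

**Remark 1.** One example is softmax regression on a categorical input. Category $i$ has frequency $p_i$, block $i$ holds its logits with one class fixed at zero, and the true logits are drawn from a bounded prior. The gradients are bounded, so a large enough clipping constant is never active.

Another example is unclipped least squares, $F(w)=\frac12\langle w-\theta,H(w-\theta)\rangle$ with $\mathbb E\theta\theta^\top=\tau^2I$. The $p_i$ are the positive eigenvalues of $H$. Here $L$ depends on the target only through second moments, so we may take its coordinates to be $\pm\tau$.

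## IV. Theoretical Analysis

Secs. IV-A to IV-D concern the block model. The positive constants $c,C$ may change from line to line. In Secs. IV-A and IV-B they depend only on $m,R,\alpha,C_0,\tau$. Write
$$\omega(x)=\min(1,1/x),\qquad\psi(r)=\min(r,r^2).$$

### A. Loss of a Single Block

Each block evolves separately under (1). Let $\Lambda(T,v)$ be the expected value of $g$ after $T$ rounds for a block of frequency $p$, and put $x=\gamma pT$. Thus $L=\sum_ip_i\Lambda_i$.

**Lemma 2.**

*(a) We have $\Lambda(T,0)\le Ce^{-cx}$. For $T'\le T$ and $x'=\gamma pT'$,*
$$c(x-x')e^{-Cx}\le\Lambda(T',0)-\Lambda(T,0)\le C(x-x')e^{-cx'}.$$

*(b) We have $\Lambda(T,v)\ge c\,\psi\big(\sqrt{s\,\omega(x)}\big)$.*

*(c) For every $S$ there are $c_S,C_S>0$ such that, whenever $s\le S$,*
$$c_S\,s\,\omega(x)-Csxe^{-cx}\le\Lambda(T,v)-\Lambda(T,0)\le C_S\,s\,\omega(x).$$

*Proof.* Condition on $g$. Put $h=\eta p$ and $a=Eh\le1/2$, so that $x=aT$. Let $w_t$ and $\bar w_t$ be the noisy and noiseless iterates of the block. Gradient steps are nonexpansive and fix $\theta$. Hence the noiseless distance to $\theta$ never increases and is at most $R$.

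**Contraction.** Let $|y-\theta|\le R$ and $|\delta|=r$. Integrating the Hessian along the segment from $y$ to $y+\delta$ gives
$$\tfrac\alpha2\psi(r)\le g(y+\delta)-g(y)-\langle\nabla g(y),\delta\rangle\le\tfrac12r^2.\tag{2}$$
One local step sends the difference $\delta$ to $(I-hA)\delta$, where $A$ is the average Hessian on the segment. We have $0\preceq A\preceq I$ and $\langle A\delta,\delta\rangle\ge\alpha\psi(r)$. The new length is therefore at least $(1-h)r$ and at most
$$\sqrt{r^2-h\alpha\psi(r)}\le r-\tfrac{h\alpha}2\min(r,1).$$
During $E$ steps the length stays at least $r/2$. Thus
$$(1-a)r\le|\Psi(y+\delta)-\Psi(y)|\le\phi(r):=r-\tfrac{a\alpha}4\min(r,1).\tag{3}$$

**Part (a).** Taking $y=\theta$ in (3) gives $|\theta|e^{-2at}\le|\bar w_t-\theta|\le Re^{-cat}$. With (2), this proves the first claim.

A noiseless local step from $y$ lowers $g$ by between $\frac h2|\nabla g(y)|^2$ and $h|\nabla g(y)|^2$. Also $\alpha|y-\theta|\le|\nabla g(y)|\le|y-\theta|$. Summing over $E(T-T')$ steps and averaging over $g$ proves the second claim.

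**Part (b).** The law of $|z+\sqrt vZ|$ is a scaled noncentral chi law. It depends on $z$ only through $|z|$ and is stochastically increasing in $|z|$. Both bounds in (3) are increasing in $r$.

Put $\delta_t=w_t-\bar w_t$. By induction, each of $|\delta_t|$ and $|w_t-\theta|$ stochastically dominates $|V_t|$, where $V_0=0$ and $V_t=(1-a)V_{t-1}+\sqrt vZ_t$. Each coordinate of $V_T$ has variance $v\sum_{j<T}(1-a)^{2j}\ge cs\,\omega(x)$. Therefore
$$\min\big\{\mathbb E\psi(|\delta_T|),\ \mathbb E\psi(|w_T-\theta|)\big\}\ge c\,\psi\big(\sqrt{s\,\omega(x)}\big).\tag{4}$$
Applying (2) at $y=\theta$ proves (b).

**Part (c).** The same induction shows that $|\delta_t|$ is stochastically dominated by the chain
$$r_0=0,\qquad r_t=|\phi(r_{t-1})e_1+\sqrt vZ_t|,$$
where $e_1$ is a unit vector. It also shows that $r_t$ is stochastically increasing in $t$. Put $\mu=\mathbb Er_T^2$, so that $mv\le\mu\le ms$.

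We have $\phi(r)^4\le r^4-\frac{a\alpha}4r^2\psi(r)$ and
$$\mathbb E|z+\sqrt vZ|^4=|z|^4+2(m+2)v|z|^2+m(m+2)v^2.$$
Hence $\mathbb Er_{T+1}^4\ge\mathbb Er_T^4$ implies
$$\tfrac{a\alpha}4\,\mathbb E[r_T^2\psi(r_T)]\le3(m+2)v\mu.$$
Restricting to $\{r_T^2\ge\mu/2\}$ shows that the expectation is at least $\frac\mu2\psi(\sqrt{\mu/2})$. So $\psi(\sqrt{\mu/2})\le Cv/a=Cs/x$. Together with $\mu\le ms\le mS$, this gives
$$\mathbb E|\delta_T|^2\le C_S\,s\,\omega(x).\tag{5}$$

Next consider the mean of the difference $\delta$. A local step at the noiseless point $y$ multiplies it by $I-h\nabla^2g(y)$, up to an error of at most $\frac12hC_0\mathbb E|\delta|^2\le Chs$. Adding noise leaves it unchanged. Thus $|\mathbb E\delta_T|\le Csx$, and
$$|\langle\nabla g(\bar w_T),\mathbb E\delta_T\rangle|\le Csxe^{-cx}\le Cs\,\omega(x).$$
Now apply (2) at $y=\bar w_T$ with $\delta=\delta_T$, and use (4) and (5). ∎

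The block model satisfies the hypotheses of Lemma 1. Indeed, $L(T,1/T)\le C\sum_ip_i\omega(x_i)\to0$. If $L\to0$, then part (b) for the first block gives $v\to0$, because $s\,\omega(x)\ge v$. If $T$ were constant along a subsequence, then (c) and (a) would give $\Lambda_1(T,v)\to\Lambda_1(T,0)>0$. So $T\to\infty$.

### B. Pareto Optimal Solutions

For real $t>0$, define
$$n(t)=\#\{i:\gamma p_it\ge1\},\qquad N(t)=\sum_i\min(\gamma p_it,1).$$
The function $N$ is an effective dimension. The ratio
$$\pi_\lambda(T)=\frac{\sum_ix_i^2e^{-\lambda x_i}}{N(T)}$$
measures the share of it that is being learned around round $T$.

**Theorem 1 (location of the Pareto solutions).** *There are constants $S,J,c,C$, depending only on $m,R,\alpha,C_0,\tau$, such that every Pareto solution with $\rho\ge1$ satisfies:*

1. $\sigma^2T/(qK)\le S$;
2. $\sigma^2T/(qK)\le C\,\pi_c(T)$, *if $T\ge J$;*
3. $\sigma^2T/(qK)\ge c\,\pi_C(T)$, *if $2T\le T_{\max}$.*

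*Proof.* Each part compares $(T,v)$ with a feasible pair $(T',v')$ having the same $\rho$, so that $L(T,v)\le L(T',v')$. Primed quantities refer to that pair.

**Part 1.** Suppose $u=\sqrt s>1$, and take $T'=\lceil\sqrt\rho\,\rceil\le T$. Then $s'\le4$, so Lemma 2(a,c) gives $\Lambda(T',v')\le C\omega(x')$ for every block.

Since $x'\ge x/u$, we have $s\,\omega(x)\ge u\,\omega(x')$. Lemma 2(b) then gives $\Lambda(T,v)\ge c\sqrt u\,\omega(x')$. Summing with weights $p_i$ yields $c\sqrt u\le C$.

**Part 2.** Let $J=\max(2,8C_S/c_S)$ and $T'=\lceil T/J\rceil\le2T/J$. Then $s'\le4s/J^2$ and $\omega(x')\le J\omega(x)$. Lemma 2(a,c) gives
$$\Lambda(T',v')-\Lambda(T,v)\le Cxe^{-cx/J}-\tfrac12c_S\,s\,\omega(x).$$
Multiply the inequality for block $i$ by $x_i=\gamma Tp_i$ and sum. The sum on the left is nonnegative, and $\sum_ix_i\omega(x_i)=N(T)$. Hence $s\le C\pi_{c/J}(T)$.

**Part 3.** Take $(T',v')=(2T,2v)$, so that $s'\le4S$. Lemma 2(a,c) gives
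$$\Lambda(2T,2v)-\Lambda(T,v)\le-cxe^{-Cx}+Cs\,\omega(x).$$
Summing in the same way gives $s\ge c\,\pi_C(T)$. ∎

### C. Problems That Obey the Weak Law

Call the frequencies *Zipf-like* if $d=\infty$ and there are $A\ge1$ and $1<\beta_1\le\beta_2$ with
$$A^{-1}(j/i)^{\beta_1}\le p_i/p_j\le A(j/i)^{\beta_2}\qquad\text{for all }i\le j.\tag{6}$$

**Theorem 2.** *A block model obeys the weak law if and only if its frequencies are Zipf-like. In particular, the answer does not depend on $g$, $\eta$ or $E$.*

*Proof.* **Sufficiency.** For large $T$, let $n=n(T)\ge1$, so that $x_n\ge1>x_{n+1}$. By (6), we have $A^{-1}2^{-\beta_2}\le x_j<1$ for $n<j\le2n$. Also
$$N(T)\le n+A\sum_{j>n}\Big(\frac{n+1}j\Big)^{\beta_1}\le Cn.$$
So $\pi_C(T)$ is bounded below, and parts 1 and 3 of Thm. 1 give the weak law.

**Necessity.** Suppose $s_0\le s\le S$ at all Pareto solutions with large $\rho$, where $s_0>0$.

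*Step 1: Pareto solutions occur at every scale of $T$.* Let $(T,v)$ be the solution given by Lemma 1 for a large budget $\bar\rho$. By Lemma 2(b,c), there are constants $x_0,c_1>0$ such that every block satisfies
$$\Lambda(T,v)\ge2c_1\omega(x),\qquad\text{and}\qquad\Lambda(T,v)\ge\Lambda(T,0)+c_1\omega(x)\ \text{ if }x\le x_0.$$
By Lemma 2(a), a large constant integer $J'$ gives $\Lambda(J'T,0)\le c_1\omega(x)$ for all $x>x_0$. The noiseless loss is nonincreasing, so in both cases
$$\Lambda(T,v)\ge\Lambda(J'T,0)+c_1\omega(x).$$

By Lemma 2(c), running $J'T$ rounds with a small enough constant total variance $s_1$ therefore strictly lowers the loss. That pair must exceed the budget, which means $(J'T)^2/s_1>\bar\rho$. Also $T^2=s\rho\le S\bar\rho$, so $T\asymp\sqrt{\bar\rho}$. By part 2 of Thm. 1, every large real $t$ is thus within a constant factor of some $T$ with $\pi_c(T)\ge s_0/C$.

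*Step 2: a differential inequality for $N$.* The function $x^2e^{-cx}/\min(x,1)$ is bounded and tends to $0$ at $0$ and at $\infty$. Moreover, $N(t)\le N(ut)\le uN(t)$ for $u\ge1$. Step 1 therefore gives constants $M\ge1$ and $c_2>0$ with
$$\#\{i:1/M\le\gamma p_it\le M\}\ge c_2N(t)\qquad\text{for all large }t.$$
In particular, $d=\infty$.

Applying this at $t/M$ gives $n(t)\ge c_2N(t)/M$. Applying it at $2Mt$ gives $N(t)-n(t)\ge c_2N(t)/(2M^2)$. Since $tN'(t)=N(t)-n(t)$ almost everywhere, there is $\varepsilon\in(0,\frac12]$ such that, for large $t$,
$$n(t)\ge\varepsilon N(t),\qquad\varepsilon\le\frac{tN'(t)}{N(t)}\le1-\varepsilon\quad\text{a.e.}\tag{7}$$

*Step 3: the frequencies.* Put $t_i=1/(\gamma p_i)$. Then $N(t_i)\ge i$. For $t<t_i$ we have $n(t)<i$, so (7) and continuity give $N(t_i)\le i/\varepsilon$ for large $i$. Integrating (7) from $t_i$ to $t_j$ yields
$$(\varepsilon j/i)^{1/(1-\varepsilon)}\le p_i/p_j\le\big(j/(\varepsilon i)\big)^{1/\varepsilon}$$
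for large $i\le j$. Enlarging $A$ covers the remaining $i$. ∎

**Remark 2.** The law can fail because the tail is too light or too heavy. Thm. 1 gives $\sigma^2T\asymp qK/\log T$ both for $p_i\propto2^{-i}$ and for $p_i\propto1/(i\log^2(i+1))$.

### D. The Constant $k$

Let $X$ solve $dX_u=-x\nabla g(X_u)\,du+\sqrt s\,dW_u$ with $X_0=0$, where $W$ is a Brownian motion. Put $\Lambda_\infty(x,s)=\mathbb Eg(X_1)$. For $0<b<1$, define
$$\Phi_b(s)=b\,s^{-(1-b)/2}\int_0^\infty\Lambda_\infty(x,s)\,x^{-b}\,dx.$$

**Theorem 3.** *Let $T_{\max}=\infty$, let $p\in\mathrm{RV}(-\beta)$ with $\beta>1$, and put $b=1/\beta$. Then $\Phi_b$ attains its minimum on $(0,\infty)$, and every limit point of $s$ along Pareto solutions with $\rho\to\infty$ is a minimizer. If $1/k$ is any minimizer, then as $T\to\infty$ the parameters with $k\sigma^2T=qK$ attain the least loss possible within their privacy budget, up to a factor $1+o(1)$.*

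*Proof.* Consider any sequence of pairs with $\rho\to\infty$ and $s\to s_\infty\in(0,\infty)$. One round of a block is the map
$$w\mapsto w-\tfrac xT\nabla g(w)+O\big((x/T)^2|w-\theta|\big)+\sqrt{s/T}\,Z.$$
This is the Euler scheme for $X$ with step $1/T$, apart from errors whose sum is $O(1/T)$ in $L^2$ for bounded $x$. The drift is Lipschitz, so the scheme converges in $L^2$, uniformly for bounded $x$ and $s$ [14]. Since $\nabla g$ is Lipschitz, $\Lambda(T,v)-\Lambda_\infty(x,s_\infty)\to0$ uniformly for bounded $x$, and $\Lambda_\infty$ is continuous.

Let $\nu_T=n(T)^{-1}\sum_i\delta_{x_i}$. By (R1), $\nu_T[x,\infty)=n(T/x)/n(T)\to x^{-b}$. Lemma 2 gives $x\Lambda\le C\min(x,1)$. In the limit, the range $x\ge M$ therefore contributes $O(M^{-b})$ to $\int x\Lambda\,d\nu_T$. By (R3), the range $x<1/M$ contributes $O(M^{b-1})$. Hence
$$\frac{\gamma T}{n(T)}L(T,v)=\int x\Lambda\,d\nu_T\to b\int_0^\infty\Lambda_\infty(x,s_\infty)\,x^{-b}\,dx\in(0,\infty).$$
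Substituting $T=\sqrt{s\rho}$ gives
$$L(T,v)\sim\Phi_b(s_\infty)\,\zeta(\rho),\qquad\zeta(\rho)=\frac{n(\sqrt\rho)}{\gamma\sqrt\rho}.\tag{8}$$

By (R2), the frequencies are Zipf-like. By Thm. 2, limit points $s_\infty$ along Pareto solutions exist and lie in $(0,\infty)$. For any $s'>0$, compare with $T'=\lceil\sqrt{s'\rho}\,\rceil$ at the same $\rho$. Eq. (8) gives $\Phi_b(s_\infty)\le\Phi_b(s')$.

Finally, by Lemma 1 and (8), the least loss within a budget $\bar\rho$ is $(1+o(1))\,\zeta(\rho)\min\Phi_b$ for some $\rho\le\bar\rho$ tending to infinity. Since $\zeta$ has negative index, (R2) gives $\zeta(\rho)\ge(1-o(1))\zeta(\bar\rho)$. Applying (8) with $s=1/k$ proves the last claim. ∎

**Remark 3.** The true loss is asymptotically $n(T)/T$ times a function of $s$. The surrogate of [1] is $(1+ks)/T$, which has the same product form with a different rate. This explains why it predicts the shape of the Pareto solutions.

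For least squares, regular variation is also necessary. Put
$$r_i=(1-\eta p_i)^{2E},\qquad\mu_T=\sum_ip_ir_i^T,\qquad\Sigma_T=\sum_{j=0}^{T-1}\mu_j,$$
$$\rho_T=\frac{\Sigma_T+(T+1)\mu_T}{\tau^2(\mu_T-\mu_{T+1})}\qquad(1\le T<T_{\max}).$$
Set $\rho_0=0$, and set $\rho_{T_{\max}}=\infty$ if $T_{\max}$ is finite.

**Theorem 4 (least squares).**

1. *The Pareto solutions are exactly the feasible parameters with $\rho_{T-1}\le qKT/\sigma^2\le\rho_T$.*
2. *The sharp law holds if and only if $d=\infty$ and $p\in\mathrm{RV}(-\beta)$ for some $\beta>1$. In that case*
$$k=\frac{\beta(\beta+1)}{(\beta-1)\tau^2}\ge\frac{3+2\sqrt2}{\tau^2}.\tag{9}$$
*Equality holds only for $\beta=1+\sqrt2$. Each larger $k$ arises from exactly two exponents, related by $(\beta-1)(\beta'-1)=2$.*

*Proof.* **Part 1.** Solving the linear recursion (1) gives $2L=\tau^2\mu_T+T\Sigma_T/\rho$. At fixed $\rho$, the change in $L$ from $T$ to $T+1$ has the sign of $\rho_T-\rho$. Write
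$$\tau^2\rho_T=\frac{\Sigma_T/\mu_T+T+1}{1-\mu_{T+1}/\mu_T}.$$
The numerator increases strictly to infinity. The denominator is positive, and it is nonincreasing because $\mu_{T+1}^2\le\mu_T\mu_{T+2}$ by Cauchy–Schwarz.

Thus $T$ minimizes $L$ at leakage $\rho$ exactly when $\rho_{T-1}\le\rho\le\rho_T$. The minimum is strictly decreasing in $\rho$, so all these minimizers are Pareto solutions.

**Part 2, sufficiency.** Here $2\Lambda_\infty=\tau^2e^{-2x}+s(1-e^{-2x})/(2x)$, so
$$\Phi_b(s)=2^{b-2}\,\Gamma(1-b)\,s^{-(1-b)/2}(b\tau^2+s).\tag{10}$$
The unique minimizer is $\tau^2b(1-b)/(1+b)$. Thm. 3 gives the sharp law with the constant in (9). The remaining claims about $k$ follow from $k\tau^2=3+(\beta-1)+2/(\beta-1)$.

**Part 2, necessity.** By part 1, $(T,T/\rho_T)$ is a Pareto solution. The sharp law therefore gives
$$\kappa_T:=\frac{T^2}{\tau^2\rho_T}\to\kappa:=\frac1{k\tau^2}>0.$$
Let $z_T=T\mu_T/\Sigma_T\in(0,1)$. Then $\Sigma_{T+1}=\Sigma_T(1+z_T/T)$, and the definition of $\rho_T$ gives
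$$z_{T+1}=\frac{1+1/T}{1+z_T/T}\Big[z_T-\frac{\kappa_T}T\Big(1+z_T+\frac{z_T}T\Big)\Big].$$
Expanding,
$$z_{T+1}-z_T=\frac{Q(z_T)+o(1)}T,\qquad Q(z)=z(1-z)-\kappa(1+z).$$

Suppose $\liminf z_T<\limsup z_T$. Choose a closed interval of positive length strictly between them on which $Q$ has no zero. The increments tend to zero, and inside this interval they eventually have one sign. The sequence then cannot cross the interval infinitely often in both directions, a contradiction.

So $z_T$ has a limit $b$. Since $\sum1/T=\infty$, we have $Q(b)=0$. Since $Q(0)$ and $Q(1)$ are negative, $0<b<1$.

The product formula $\Sigma_T=\Sigma_1\prod_{j=1}^{T-1}(1+z_j/j)$ now shows that $\Sigma\in\mathrm{RV}(b)$. In particular $\Sigma_T\to\infty$, so $d=\infty$. Put $\lambda_i=-\log r_i\sim2\gamma p_i$. Because $p_i/(1-r_i)\to1/(2\gamma)$,
$$2\gamma\Sigma_T\sim\sum_i(1-e^{-\lambda_iT})=T\int_0^\infty e^{-Tu}\,\#\{i:\lambda_i\ge u\}\,du.$$
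The middle expression is increasing in real $T$, so it is in $\mathrm{RV}(b)$ as a function of real $T$. By (R4) and (R1), $\lambda\in\mathrm{RV}(-1/b)$. The same then holds for $p$. ∎

### E. Coupled Losses

We now drop the block structure and the random target. Let $p_i\asymp i^{-\beta}$ be nonincreasing, with $\beta>1$ and $\gamma p_1\le1/2$. Work in the Hilbert space with norm $\|w\|_p^2=\sum_ip_iw_i^2$, which contains each $Z_t$ almost surely. Let $F$ be differentiable, with gradient $\nabla F=(\partial_iF)_i$ and $F(\theta)=0$. Assume that, for all $w,\delta$ and some $\alpha>0$,
$$0\le F(w+\delta)-F(w)-\langle\nabla F(w),\delta\rangle\le\tfrac12\|\delta\|_p^2,\qquad F(w)\ge\alpha\min(\|w-\theta\|_p^2,1).\tag{11}$$

Well-specified logistic regression with features $z\sim\mathcal N(0,\operatorname{diag}p)$ satisfies (11). The first condition holds because the logistic loss has second derivative in $[0,\frac14]$. For the second, with probability at least $\frac14$ both $|\langle w-\theta,z\rangle|\ge\|w-\theta\|_p$ and $|\langle\theta,z\rangle|\le2\|\theta\|_p$ hold. On that event, the conditional excess loss is at least $c\min(\|w-\theta\|_p^2,1)$. The gradients are again bounded.

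**Theorem 5.** *Assume (11) and $\sum_{i\le n}\theta_i^2\asymp n^\chi$ as $n\to\infty$, where $0<\chi<\beta$. Along Pareto solutions with $T_{\max}=\infty$ and $\rho\to\infty$,*
$$\frac{\sigma^2T}{qK}\asymp T^{(\chi-1)/\beta}.$$
*Hence the weak law holds if and only if $\chi=1$.*

*Proof.* Constants may now depend on the problem and on $\gamma$. Put $b=1/\beta$ and $U=T^{\chi b-1}+vT^b$. We show that
$$c\min(U,1)\le L(T,v)\le CU.\tag{12}$$
Superscripts $\le n$ and $>n$ denote coordinate projections. Summation over geometric ranges gives $\sum_{i>n}p_i\asymp n^{1-\beta}$ and $\|\theta^{>n}\|_p^2\asymp n^{\chi-\beta}$.

**Upper bound.** We split the coordinates in the spirit of [7], and use the suffix-averaging argument of Shamir and Zhang [15]. By (11), a gradient step $w\mapsto w^+$ does not increase $F$ and satisfies
$$|w^+-u|^2\le|w-u|^2-2\eta\big(F(w^+)-F(u)\big).$$
Therefore $|\Psi(w)-u|^2\le|w-u|^2-2\gamma\big(F(\Psi(w))-F(u)\big)$.

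Put $y_t=\Psi(w^{t-1})$, $y_0=Z_0=0$ and $\ell_t=\mathbb EF(y_t)$. Fix $t_0\ge0$, a length $j\ge1$, and $n=\lceil j^b\rceil$. For a point $u$ determined by $y_{t_0}$, let
$$u_t=u+\sqrt v\sum_{t_0\le l<t}Z_l^{>n}.$$
Then $w^t-u_{t+1}=y_t-u_t+\sqrt vZ_t^{\le n}$, so
$$\mathbb E|y_{t+1}-u_{t+1}|^2\le\mathbb E|y_t-u_t|^2+vn-2\gamma\big(\ell_{t+1}-\mathbb EF(u_{t+1})\big).$$
For $t\le t_0+j$, (11) gives $\mathbb EF(u_t)\le\mathbb EF(u)+\frac12jv\sum_{i>n}p_i$. Summing over $t$ yields
$$\frac1j\sum_{t=t_0+1}^{t_0+j}\ell_t\le\mathbb EF(u)+\frac{\mathbb E|y_{t_0}-u|^2}{2\gamma j}+Cvj^b.\tag{13}$$

Let $A_j$ be the mean of $\ell_{T-j+1},\dots,\ell_T$. Taking $t_0=0$, $j=T$ and $u=\theta^{\le n}$ in (13) gives $A_T\le CU$. Taking $t_0=T-j$ and $u=y_{t_0}$ gives $A_j\le\ell_{T-j}+Cvj^b$.

Since $(j+1)A_{j+1}=jA_j+\ell_{T-j}$, it follows that $A_j\le A_{j+1}+Cvj^{b-1}$. Thus $\ell_T=A_1\le A_T+CvT^b\le CU$. Finally, $L\le\ell_T+\frac v2\sum_ip_i\le CU$.

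**Lower bound.** Let $n=\lceil MT^b\rceil$, with a constant $M\ge1$ to be chosen. Write $w^T-\theta=(\xi-\theta)-D$, where $\xi\sim\mathcal N(0,sI)$ is the total noise and $D$ is $\eta$ times the sum of all gradients used.

Minimizing the upper bound in (11) over $\delta$ gives $\sum_i(\partial_iF)^2/p_i\le2F$. Hence $\|(\nabla F)^{>n}\|_p\le p_n\sqrt{2F}$. Local steps do not increase $F$, so the upper bound in (12) gives
$$\mathbb E\|D^{>n}\|_p\le\gamma p_n\sum_{t=0}^{T-1}\sqrt{2\,\mathbb EF(w^t)}\le CM^{-\beta}\sqrt U.$$

The variable $Y=\|(\xi-\theta)^{>n}\|_p$ satisfies
$$\mathbb EY^2=\sum_{i>n}p_i(\theta_i^2+s)\ge cM^{-\beta}U,\qquad\mathbb EY^4\le3(\mathbb EY^2)^2.$$
These constants do not depend on $M$. By the Paley–Zygmund inequality, $Y^2\ge\frac12\mathbb EY^2$ with probability at least $\frac1{12}$. By Markov's inequality, $\|D^{>n}\|_p>24CM^{-\beta}\sqrt U$ with probability at most $\frac1{24}$.

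For large $M$, we conclude that $\|w^T-\theta\|_p^2\ge c'U$ with probability at least $\frac1{24}$, for some $c'>0$. The second condition in (11) completes the proof of (12).

**Pareto solutions.** By (12), Lemma 1 applies, and $L\asymp U$ along Pareto solutions with $\rho\to\infty$. At fixed $\rho$,
$$U=T^{\chi b-1}+T^{1+b}/\rho.$$
Let $T_*$ make the two terms equal. Comparison with $\lceil T_*\rceil$ shows that a Pareto solution has $U\le CT_*^{\chi b-1}$. The first term then forces $T\ge cT_*$, and the second forces $T\le CT_*$. Hence $s=T^2/\rho\asymp T^{(\chi-1)b}$. ∎

## V. Consequences for Parameter Design

### A. Dependence on $K$ and $E$

The function $\Phi_b$ involves none of $q,K,\eta,E$. Under Thm. 3, the same $k$ is therefore asymptotically optimal for all their values. This agrees with the ablation study of [1].

### B. Choosing $k$ Without Knowing the Spectrum

**Corollary 1.** *In the setting of (9), use the relation with a constant $k'$ in place of $k$. As $T\to\infty$, the ratio of the resulting loss to the least loss within the same budget tends to a limit of at most $\exp\big(\frac18\log^2(k/k')\big)$.*

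*Proof.* Put $u=k/k'$. By Thm. 3, (8) and (10), the limit is
$$\tfrac{1+b}2u^{-(1-b)/2}+\tfrac{1-b}2u^{(1+b)/2}.$$
This equals $\mathbb E\,u^{B-\mathbb EB}$ for a Bernoulli variable $B$ of mean $(1-b)/2$. Hoeffding's lemma gives the bound. ∎

For $1.1\le\beta\le21$, Eq. (9) gives $5.82\le k\tau^2\le23.1$. The single choice $k'=12/\tau^2$ is thus asymptotically within 7% of the optimal loss over this whole range. Only the scale $\tau$ of the weights to be learned has to be estimated.

### C. Range of Validity in Finite Dimension

Take $p_i\propto i^{-\beta}$ for $i\le d<\infty$, with $\beta>1$, $\rho\ge1$ and $T_{\max}=\infty$. The sufficiency argument of Thm. 2 gives $\sigma^2T\asymp qK$, uniformly in $d$, as long as $1\le n(T)\le d/2$. Once $T$ passes $1/(\gamma p_d)$, every block is being fitted, and Thm. 1 shows that $\sigma^2T$ decays exponentially in $\gamma p_dT$. A constant $k$ fitted on short runs should not be extrapolated past that point.

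## VI. Conclusion and Discussion

In the block model, the relation $k\sigma^2T=qK$ holds up to constants exactly when a fixed share of the effective dimension is being learned at every time scale. This is equivalent to Zipf-like frequencies. For least squares, a limiting constant is equivalent to a regularly varying spectrum, and $1/k$ is an explicit fraction of the mean squared target weight.

The analysis assumes convex losses, exact gradients, inactive clipping and the leakage formula of [1]. It does not cover the neural networks tested there. We also leave open whether the sharp law forces regular variation for non-quadratic blocks.
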